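# Which Points FISTA Identifies on the Unperturbed SVM Dual Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

A training point of a support vector machine (SVM) is correctly classified if its coordinate in an optimal dual solution lies strictly below the upper bound $\gamma$. Hough and Vavasis turned this observation into a stopping test for FISTA. Because the dual may have many solutions, they first add a strongly concave perturbation. Under a two-cluster model with small radius and little noise, their test then certifies every well-classified point in $O(\log n)$ iterations. We show that without the perturbation, no computable function of the data can replace this bound. Consider FISTA in exact arithmetic, started at zero, with the standard step size and momentum and with $\gamma=64/n$. For every $\rho>0$ there are fixed $n$ and $d$ such that, given $n$ points of $\mathbb Q^d$ in two noise-free clusters of radius $\rho$, it is undecidable whether a given coordinate of FISTA's limit is below $\gamma$. This holds even if that coordinate is known to be below $\gamma$ in some optimal solution. It is also undecidable whether the limit is the minimum-norm solution. The number of iterations needed to certify a given point, or 99% of the points, has no computable bound on the instances where it is finite. The proof shows that FISTA can simulate a counter machine while it converges.

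## 1 Introduction

Training a binary classifier by a first-order method raises the question of when to stop. For the soft-margin SVM, the dual problem suggests an answer that refers to the classification task itself. The dual variables lie in $[0,\gamma]$, and an optimal dual variable below $\gamma$ proves that its training point is correctly classified. One can therefore run the method until enough coordinates are below $\gamma$ by more than the remaining error.

Hough and Vavasis (2025) develop this idea for FISTA. They point out that a coordinate may be below $\gamma$ in one optimal solution and equal to $\gamma$ in another, and that the convergence theory of FISTA does not say which solution is selected. They avoid the difficulty by perturbing the dual so that its solution is unique. Under their two-cluster model, every well-classified point is then certified within a number of iterations that depends explicitly on the geometry and logarithmically on $n$.

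The perturbation changes the classifier, since it replaces the hinge loss by a smoothed loss. It is natural to hope that a finer analysis would describe the solution FISTA selects and give a data-dependent bound for the original problem, at least for very well separated data.

We prove that no such analysis exists. We construct data sets in two balls of arbitrarily small radius about $\pm e_1$, with no noisy points, on which FISTA simulates a fixed counter machine. One point in each class encodes the input, and all other points are fixed. A designated set of points has dual coordinates below $\gamma$ in some optimal solution. FISTA converges to such a solution if and only if the machine halts.

The result concerns dual certificates in exact arithmetic. The classification task on our instances is trivial: the first iterate already separates the data. Our lower bound applies to certifying a given point or 99% of the points. It does not apply to the rule that stops at the first certified point, and we make no claim about approximating the limit.

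**Related work.** Point convergence of accelerated methods was proved by Chambolle and Dossal (2015) for damped momentum, and by Boţ et al. (2025) and Jang and Ryu (2025) for the classical momentum. Moursi et al. (2025) ask which minimizer is the limit. For a quadratic objective over an affine subspace, they show that it is the solution nearest the starting point; see also Bartz et al. (2026). They also give an example outside that setting in which FISTA and the proximal gradient method have different limits. We show that with box constraints it is undecidable whether the limit is the nearest solution.

Finite identification of active constraints is known under nondegeneracy (Liang et al., 2017), with explicit bounds for proximal gradient methods and screening rules (Nutini et al., 2019; Ndiaye et al., 2020). Our instances are degenerate.

The closest hardness result we know is due to Chatziafratis et al. (2019), who show that online gradient descent on an adversarial sequence of examples can encode polynomial-space computations. Fearnley and Savani (2015) prove that determining the solution selected by Dantzig's simplex rule is PSPACE-complete. Here the method uses full gradients of one convex quadratic, and the problem is undecidable in a fixed dimension.

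Piecewise-linear recurrent networks with arbitrary weights can simulate Turing machines (Siegelmann and Sontag, 1995; Blondel et al., 2001). Lemma 5 below is a standard construction of this kind. A quadratic program supplies only symmetric weights. The idea of overcoming symmetry with a clock and a hierarchy of weights comes from simulations of resource-bounded computations by Hopfield networks (Orponen, 1996; Šíma and Orponen, 2003). Our clock resembles the rebound oscillator of Perkel and Mulloney (1974). It must, however, run forever under a convex objective, and the simulation must remain exact although the momentum changes at every iteration.

**Outline.** Section 2 describes the dual problem and the certification test, and states the main theorem. Section 3 builds a quadratic program over the nonnegative orthant on which FISTA simulates a counter machine. Section 4 embeds this program in a two-cluster SVM. Two supporting lemmas are proved in the appendix.

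**Contributions.** We prove that two basic properties of FISTA's limit on the SVM dual are undecidable: whether it identifies a given point, and whether it has minimum norm. We deduce that the guarantee of Hough and Vavasis for certifying the well-classified points has no computable counterpart for the unperturbed dual, even under their data model and their choice of $\gamma$.

## 2 Support Vector Machines

We write $e$ for the all-ones vector, $e_i$ for the unit vectors, and $x_+$ for the componentwise positive part of $x$.

### 2.1 The unperturbed dual

Let the classes be $\{c_i\}$ and $\{d_i\}$, with $n$ points of $\mathbb R^d$ in total. Let $H$ have rows $(c_i^\top,1)$ and $-(d_i^\top,1)$. The dual of the homogeneous SVM (H-SVM) studied by Hough and Vavasis is, in minimization form,

$$
\min\Big\{F(r):=\tfrac12\|H^\top r\|^2-e^\top r\ :\ r\in[0,\gamma]^n\Big\}. \tag{1}
$$

Let $\mathcal S$ be its solution set. The classifier associated with $r$ is $H^\top r$, and its signed margins are the entries of $HH^\top r=\nabla F(r)+e$.

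All $r\in\mathcal S$ give the same classifier. If the optimal margin of point $i$ is less than one, then $r_i=\gamma$ throughout $\mathcal S$. We say that $r\in\mathcal S$ *identifies* point $i$ if $r_i<\gamma$. An identified point thus has optimal margin at least one.

### 2.2 FISTA and the certification test

A *schedule* is a nondecreasing sequence $(t_k)$ with $t_1=1$, $t_k\to\infty$ and $t_{k+1}^2-t_{k+1}\le t_k^2$. This includes the choices of Beck and Teboulle (2009) and Chambolle and Dossal (2015). Put $\beta_0:=0$ and $\beta_k:=(t_k-1)/t_{k+1}$. Then $0\le\beta_k<1$, and $\beta_k\to1$ because $t_{k+1}\le t_k+1$. For any sequence we write

$$
\tilde x_k:=(1+\beta_k)x_k-\beta_kx_{k-1}.
$$

FISTA for a convex $L$-smooth function $F$ on a closed convex set $\Omega$ starts with $x_{-1}=x_0$ and takes the steps

$$
x_{k+1}=\operatorname{proj}_\Omega\big(\tilde x_k-\nabla F(\tilde x_k)/L\big).
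$$

We use the standard energy estimate (Beck and Teboulle, 2009, Section 4; Beck, 2017, proof of Theorem 10.34).

**Lemma 1.** *Let $x^*$ minimize $F$ on $\Omega$, and put*

$$
E_k:=\tfrac{2}{L}t_k^2\big(F(x_k)-F(x^*)\big)+\|t_kx_k-(t_k-1)x_{k-1}-x^*\|^2 .
$$

*A FISTA step from $x_k\in\Omega$, $k\ge1$, gives $E_{k+1}\le E_k$. The first step gives $E_1\le\|x_0-x^*\|^2$.*

The point $x_k$ is a convex combination of $x_{k-1}$ and $t_kx_k-(t_k-1)x_{k-1}$. So if FISTA steps are taken from a feasible $x_j$ onward, then

$$
\|x_k-x^*\|\le\max\{\|x_j-x^*\|,\sqrt{E_j}\}\qquad(k\ge j),
$$

and every cluster point is a minimizer.

We also need a scalar estimate. If $x_{k+1}=p\tilde x_k$ with $0<p<1$, expanding the squares shows that

$$
V_k:=x_k^2+\tfrac{p}{1-p}(x_k-x_{k-1})^2
\quad\text{satisfies}\quad
V_{k+1}=p\Big(x_k^2+\tfrac{p\beta_k^2}{1-p}(x_k-x_{k-1})^2\Big)\le pV_k. \tag{2}
$$

Let $r_k$ be the FISTA iterates for (1). An error bound $(\epsilon_k)$ is *admissible* if $\epsilon_k\ge\operatorname{dist}(r_k,\mathcal S)$ and $\epsilon_k\to0$. The exact distance is allowed. Following Hough and Vavasis, point $i$ is *certified* at iteration $k$ if

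$$
\gamma-r_{k,i}>\epsilon_k. \tag{3}
$$

A certified point is identified by the optimal solution nearest to $r_k$. Their algorithm stops once a prescribed fraction of the points has been certified.

### 2.3 The main result

A counter machine has finitely many counters with values in $\mathbb N$ and finitely many instructions. Each instruction either increments a counter, or branches on whether a counter is zero and decrements it if not. We fix a machine whose halting problem is undecidable when the input $\ell\in\mathbb N$ is placed in the first counter (Minsky, 1967). Let $J(\ell)\in\{1,2,\dots,\infty\}$ be its running time.

**Theorem 2.** *Fix a schedule and $\rho\in(0,1/10]$. There are integers $n,d$, a nonempty set $\mathcal T\subset[n]$, and an algorithm that maps each $\ell\in\mathbb N$ to data*

$$
c_i\in\mathbb Q^d,\qquad \|c_i-e_1\|\le\rho,\qquad d_i=-c_i\qquad(i=1,\dots,n/2),
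$$

*with $\|H\|^2=n$ and with only one of the $c_i$ depending on $\ell$, such that the following holds. FISTA applied to (1) with $\gamma=64/n$, $L=\|H\|^2$ and $r_0=0$ converges to some $r^\infty\in\mathcal S$, and:*

*(a) Some optimal solution identifies every point of $\mathcal T$. Fewer than $0.99n$ points outside $\mathcal T$ are identified by at least one optimal solution.*

*(b) For $i\in\mathcal T$ and every integer $k\le J(\ell)$, we have $\gamma-r_{k,i}\le\operatorname{dist}(r_k,\mathcal S)$.*

*(c) If $J(\ell)=\infty$, then $r^\infty$ is the minimum-norm element of $\mathcal S$ and identifies no point of $\mathcal T$.*

*(d) If $J(\ell)<\infty$, then $r^\infty$ is not the minimum-norm element. It identifies every point of $\mathcal T$, and at least $0.99n$ points in all.*

*The proof is given in Section 4.*

**Corollary 3.** *For the data sets and the method of Theorem 2, it is undecidable whether $r^\infty$ identifies a given point, and whether $r^\infty$ has minimum norm in $\mathcal S$.*

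*Suppose further that test (3) is used with any admissible error bound, and that the method stops when a given point of $\mathcal T$ has been certified. Then it is undecidable whether the method stops, and no computable function of the data bounds the stopping iteration whenever it is finite. The same holds if the method stops when $0.99n$ points have been certified.*

**Proof.** The first claims follow from (c) and (d). By (a), both stopping rules require a point of $\mathcal T$ to be certified, so by (b) neither stops at an iteration $k\le J(\ell)$. If $J(\ell)<\infty$, both stop, by (d) and $\epsilon_k\to0$. A computable bound would therefore bound every finite $J(\ell)$ and decide the halting problem. ∎

For comparison, these data satisfy the model of Hough and Vavasis with every point well-classified. In their notation $\kappa=129$, and $K<1/4$ once their noise allowance $\nu$ is taken small. Their analysis of the perturbed dual (Section 3.3 of their paper) certifies every point as soon as

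$$
k>2+2\sqrt\kappa\,\log\frac{16\kappa\sqrt n}{1-2K},
$$

and hence within $200+12\log n$ iterations.

Theorem 2 also holds for the classical SVM dual with step size $1/n$. That problem adds the constraint that the two classes have equal dual sums. Our iterates and all of $\mathcal S$ already satisfy it, so neither the iterates nor the solution set change.

## 3 Simulating a counter machine

Let $m$ be the dimension in Lemma 5 below, which depends only on the machine. Given $M\ge1$, put $N:=M+16m+3$. In this section we work in $\mathbb R^{N-1}$. The last $M+2$ coordinates form the *output block*, and the last $M$ are the *targets*. We use three mutually orthogonal vectors supported on the output block:

$$
u=(1,2,0,\dots,0),\qquad \bar u=(2,-1,5,\dots,5),\qquad v=(-2M,M,1,\dots,1).
$$

Note that $e^\top v=0$. Our goal is the following statement.

**Proposition 4.** *Let $M\ge1$ and $\varepsilon\in(0,1)$. There are a rational symmetric matrix $A$ with $0\preceq A\preceq\varepsilon I$ and $\ker A=\mathbb Rv$, a positive multiple $x^*$ of $u$, and a number $\delta>0$ with the following property.*

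*Suppose $\beta_k\ge1-\delta$ for all $k\ge k_0$. Then there is a bounded, computable family of rational vectors $b=b(\ell)\perp v$ such that the minimizers of $\frac12x^\top Ax-b^\top x$ over $x\ge0$ are the nonnegative points of $x^*+\mathbb Rv$, and the iterates*

$$
x_{k_0-1}=x_{k_0}=0,\qquad x_{k+1}=\big((I-A)\tilde x_k+b\big)_+ \tag{4}
$$

*have these properties:*

*(i) They are bounded uniformly in $k$ and $\ell$.*

*(ii) Their target coordinates vanish for $k\le k_0+J(\ell)$.*

*(iii) They converge to $x^*+\varkappa v$, where $\varkappa=0$ if $J(\ell)=\infty$ and $\varkappa>0$ otherwise.*

The freedom to take $\varepsilon$ small is what will let the data fit in small balls.

### 3.1 Counter machines as piecewise-linear maps

**Lemma 5.** *There are a matrix $T\in\mathbb Q^{m\times m}$ with $\|T\|\le1$ and a computable map $\ell\mapsto z^{(0)}\in\mathbb Q^m$, with $z^{(0)}\ge0$, $\|z^{(0)}\|\le1$ and $z^{(0)}_m=0$, such that the sequence $z^{(i)}:=(Tz^{(i-1)})_+$ satisfies*

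$$
(Tz^{(i-1)})_m=0\quad\text{for }1\le i<J(\ell),\qquad (Tz^{(i-1)})_m>0\quad\text{for }i=J(\ell)<\infty.
$$

*The proof is given in Appendix A.*

### 3.2 A clock

With momentum equal to one, an isolated coordinate that is not clipped obeys

$$
x_{k+1}=p(2x_k-x_{k-1}). \tag{5}
$$

Let $U_k(p)$ be the solution with $U_0=0$ and $U_1=1$. Starting from rest, inputs $\phi_i$ added to the right side produce $x_k=\sum_{i<k}U_{k-i}(p)\phi_i$. In particular, for a sequence $(w_i)$ that is initially zero,

$$
\text{the inputs }\ 2w_i-w_{i-1}\ \text{ produce }\ x_k=\frac1p\sum_{i<k}w_i\,U_{k-i+1}(p). \tag{6}
$$

Suppose a coordinate takes the successive values $2+s$ and $1$, with $s>0$, and is then clipped to zero. Its last two extrapolated values are $-s$ and $-1$. A second coordinate, coupled to it with a negative weight, receives two positive inputs and follows a multiple of

$$
R_k(s,p):=sU_k(p)+U_{k-1}(p).
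$$

When the second coordinate returns to zero, it restarts the first in the same way. The next lemma tunes two such coordinates so that they alternate forever with fixed durations, even under small perturbations.

**Lemma 6.** *For each $\varepsilon\in(0,1)$ there are an integer $D\ge3$, rationals $p_0,p_1,p_2,p_3\in(1-\varepsilon,1)$, and compact intervals $I_0,I_1\subset(0,\infty)$ such that the following hold with $D_0:=3D$ and $D_1:=4D$.*

*(i) For $j\in\{0,1\}$ and $s\in I_{1-j}$, we have $R_k(s,p_j)>0$ for $1\le k\le D_j$, and*

$$
\Phi_j(s):=\frac{R_{D_j-1}(s,p_j)}{R_{D_j}(s,p_j)}-2\in\operatorname{int}I_j .
$$

*Moreover, $U_k(p_0)>0$ for $1\le k<D_0$, and $\Phi_0(0)\in\operatorname{int}I_0$.*

*(ii) For $s\in I_0\cup I_1$, we have $R_k(s,p_2)>0$ for $1\le k\le D$, and $R_{D+1}(s,p_2)<0$.*

*(iii) Every solution of (5) with $p=p_2$ and $0\ne(x_{-1},x_0)\ge0$ has $\min\{x_{D-1},x_D\}<0$.*

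*(iv) $U_k(p_3)$ is strictly increasing for $0\le k\le4D$.*

*The proof is given in Appendix A.*

### 3.3 The matrix

A *layer* is a block of $2m$ coordinates, written $(a+\xi,\,a-\xi)$ with $a,\xi\in\mathbb R^m$. We call $a$ its *carrier* and $\xi$ its *signal*.

Suppose that before clipping the carrier is $\alpha e$ with $|\alpha|>\|\xi\|_\infty$. If $\alpha>0$, clipping changes nothing and the layer is *open*. If $\alpha<0$, clipping sets both carrier and signal to zero and the layer is *closed*. In either case the signal has no effect on the carrier. This lets a clock switch signals on and off exactly.

There are two *sides*, $j=0$ and $j=1$. Each side has four parts:

- a *memory* layer with carrier and signal $(a,\xi)$;
- an *entry* layer with carrier and signal $(g,\eta)$;
- an *exit* layer with carrier and signal $(h,\zeta)$;
- a *rectifier* $\pi$, consisting of $m$ ordinary coordinates.

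Primes denote the variables of the other side. The remaining coordinates are two *seeds* $f^1,f^2\in\mathbb R^m$ and the output block $o$.

For a small rational $\delta>0$, define a linear map $W$. On side $j$ it is

$$
\begin{aligned}
a&\leftarrow p_ja-\delta a'-\delta^2(g'+h')-\delta^4(g+h)+\mathbb 1_{j=0}\,\delta f^1,\\
g&\leftarrow p_2g-\delta^2a'-\delta^4a,\\
h&\leftarrow p_2h-\delta^2a'-\delta^4a,\\
\eta&\leftarrow p_3\eta+\delta T\xi'+\delta\pi,\\
\pi&\leftarrow p_2\pi+2\delta(\eta+\zeta)-\delta(\bar u^\top o)e_m,\\
\zeta&\leftarrow p_3\zeta+\delta\pi+\delta\xi,\\
\xi&\leftarrow p_3\xi+\delta\zeta+\delta T^\top\eta'+\mathbb 1_{j=0}\,\delta f^2.
\end{aligned} \tag{7}
$$

On the remaining coordinates, with unprimed variables taken from side $0$, it is

$$
\begin{aligned}
f^1&\leftarrow p_2f^1+2\delta a-\delta(u^\top o)e,\\
f^2&\leftarrow p_2f^2+2\delta\xi-\delta(u^\top o)e,\\
o&\leftarrow p_2o+(1-p_2)\frac{v^\top o}{\|v\|^2}v-\delta\,e_m^\top(\pi+\pi')\,\bar u-\delta\,e^\top(f^1+f^2)\,u .
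\end{aligned} \tag{8}
$$

Carriers and signals have weight two in the Euclidean inner product, and the other variables have weight one. Comparing the couplings in pairs shows that $W$ is symmetric. Also $Wv=v$, and at $\delta=0$ the eigenvalues of $W$ on $v^\perp$ are $p_0,\dots,p_3$. Hence, for small $\delta$, the matrix $A:=I-W$ satisfies $0\preceq A\preceq\varepsilon I$ and $\ker A=\mathbb Rv$.

### 3.4 One step of the machine

The *circuit* is the recursion $x_{k+1}=(W\tilde x_k)_+$ on the two sides, with $o$ held at zero, the seeds prescribed, and every $\beta_k\in[1-\delta,1]$. In its analysis, implied constants depend only on $m$ and on the quantities in Lemma 6.

Let $\|z\|\le1$. Time $k$ is a *handover from side $j$ with content $z$* if, at times $k-1$ and $k$, the memory of side $j$ is the only nonzero part of the circuit, and

$$
(a_{k-1},a_k)=\alpha\big((2+s)e,\ e\big),\qquad(\xi_{k-1},\xi_k)=\lambda(\bar sz,\ z)
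$$

for some $s\in I_j$, $\bar s\in[0,1]$ and $0<\lambda\le\delta^6\alpha$.

**Lemma 7.** *Let $\delta$ be sufficiently small. Suppose time $0$ is a handover from side $1-j$ with content $z$, and the seeds vanish from time $-1$ on. Then time $D_j$ is a handover from side $j$ with content $(Tz)_+$.*

*If $z_m=(Tz)_m=0$, the $m$th coordinates of both rectifiers remain zero in between. If $(Tz)_m>0$, that of side $j$ is positive at time $2$.*

**Proof.** Unprimed variables belong to side $j$. By homogeneity we may assume $\alpha=1$.

*Carriers.* First set $\lambda=0$. All carriers are then multiples of $e$, which we treat as scalars, and $g=h$, $g'=h'$. We claim that for $1\le k\le D_j$ their values before clipping are as follows, up to factors $1+O(\delta)$.

| Carrier | Value before clipping at time $k$ |
|---|---|
| $a$ | $\delta R_k(s,p_j)$ |
| $a'$ | $-p_{1-j}s$ for $k=1$; $\ -p_{1-j}$ for $k=2$; $\ -\delta^2R_k(s,p_j)/p_j$ for $k\ge3$ |
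| $g$ | $\delta^2R_k(s,p_2)$ for $k\le D+1$; $\ -p_2\delta^2R_D(s,p_2)$ for $k=D+2$; $\ -\delta^5R_k(s,p_j)/p_j$ for $k\ge D+3$ |
| $g'$ | $\delta^4s$ for $k=1$; $\ -2\delta^3s$ for $k=2$; $\ -\delta^3R_k(s,p_j)/p_j$ for $k\ge3$ |

This follows from (7) by induction on $k$. We have $\tilde a'_0=-s+O(\delta)$ and $\tilde a'_1=-1+O(\delta)$, and $\tilde a'_k=0$ afterward. These two inputs give the first row, and the third row up to time $D+1$, when $g$ is clipped. The next entry of that row comes from $\tilde g_{D+1}=-\beta_{D+1}g_D$.

The first row gives $\tilde a_1=2\delta s+O(\delta^2)$, and $\tilde a_{k-1}=\delta R_k(s,p_j)/p_j+O(\delta^2)$ for $k\ge3$. Together with $\tilde a'_0$ and $\tilde a'_1$, this yields the other entries. The feedback from the entry and exit layers is $O(\delta^6)$ on $a$ and $O(\delta^4)$ on $a'$, so it is absorbed in the errors. By Lemma 6(i), (ii) and compactness, every leading coefficient has a fixed sign and is bounded away from zero.

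Every entry of the table therefore exceeds a constant multiple of $\delta^5$ in absolute value. Now restore $\lambda\le\delta^6$. The equations for signals and rectifiers do not involve the carriers, and there are at most $4D$ steps. By induction, these variables are $O(\delta^6)$ before and after clipping, every layer is open or closed, and the carriers are unchanged. During times $1,\dots,D_j$:

- the memory of side $j$ is open and the other memory is closed;
- the entry and exit of side $j$ are open exactly at times $1,\dots,D$;
- the entry and exit of the other side are open exactly at time $1$.

*Rectifiers.* For $D+2\le k<D_j$, both rectifiers obey $\pi_{k+1}=(p_2\tilde\pi_k)_+$. A coordinate that this recursion sets to zero stays zero. By compactness of the normalized initial conditions, Lemma 6(iii) remains true for momenta in $[1-\delta,1]$. So both rectifiers vanish from time $2D+2\le D_j-1$ through time $D_j$.

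*Signals.* We have $\xi'_k=0$ for $k\ge1$. The signal $\eta'$ receives zero input at the only time it is open, so it vanishes throughout. The signal $\zeta'$ is a multiple of $z$ at time $1$ and is zero afterward. It affects only $\pi'$, whose $m$th coordinate thus stays zero if $z_m=0$.

The variables $(\eta,\pi,\zeta,\xi)$ receive just two inputs from outside. Both enter $\eta$, and they are

$$
(1+\beta_0-\beta_0\bar s)\,\delta\lambda Tz\qquad\text{and}\qquad-\beta_1\,\delta\lambda Tz .
$$

Here $\beta_0,\beta_1$ are the momenta at the present times $0$ and $1$. Hence these variables split into $m$ copies of one positively homogeneous system in four scalars, where copy $i$ is driven by the number $\delta\lambda(Tz)_i$. It suffices to treat the drives $-1$ and $+1$. Write $U_k$ for $U_k(p_3)$.

For drive $-1$, as long as $\pi$ is zero and $k\le D$,

$$
\eta_k=-\big((2-\bar s)U_k-U_{k-1}\big)+O(\delta).
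$$

The bracket is positive for $1\le k\le D+1$ by Lemma 6(iv). Since it satisfies (5), we get $\tilde\eta_k<0$ for $1\le k\le D$. Thus $\pi$ stays zero until the exit has closed, and $\zeta$ and $\xi$ vanish identically.

For drive $+1$, the variables $\eta,\pi,\zeta,\xi$ are $O(1)$, $O(\delta)$, $O(\delta^2)$, $O(\delta^3)$ respectively. Moreover $\pi_k\ge0$, $\pi_1=0$ and $\pi_2=2\delta\tilde\eta_1\ge2\delta$. Apply (6) to $\zeta$, which is open through time $D$, and then to $\xi$. This gives

$$
\xi_k=\delta^3\Big(\sum_{i=3}^{D}w_iU_{k-i+1}+O(\delta)\Big)\qquad(D<k\le D_j),
$$

where the $w_i\ge0$ are bounded and $w_3\ge1$. By Lemma 6(iv), $0<\xi_{D_j-1}<\xi_{D_j}=O(\delta^3)$.

By homogeneity, the vector signal at times $D_j-1$ and $D_j$ is exactly

$$
\lambda^+\big(\bar s^+(Tz)_+,\ (Tz)_+\big),\qquad\text{with }0<\bar s^+<1\text{ and }0<\lambda^+=O(\delta^{10}).
$$

The new carrier amplitude $\alpha^+$ has order $\delta$, so $\lambda^+\le\delta^6\alpha^+$. The new value of $s$ is $\Phi_j(s)+O(\delta)$, which lies in $I_j$. ∎

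The errors in this proof affect only scalars shared by all $m$ coordinates. The content is computed exactly, however long the machine runs.

### 3.5 Starting the machine and reading its answer

**Proof of Proposition 4.** Take $A$ from Section 3.3, with $\delta$ small enough for Lemma 7 and for Step 1 below. Renumber time so that $k_0=0$. For a small rational $\iota>0$ independent of $\ell$, let $b$ have the blocks

$$
f^1=\iota e,\qquad f^2=\iota\delta^7z^{(0)},\qquad o=u,
$$

and be zero elsewhere. Then $b\perp v$ and $x_1=b$.

*Step 1: starting the circuit.* Run the circuit from rest, with the seeds equal to those of $b$ at time $1$ and zero at all other times. At time $2$, only the memory of side $0$ receives a nonzero input. By (6), for $2\le k<D_0$ its variables are

$$
a_k=\iota\delta\Big(\frac{U_k(p_0)}{p_0}+O(\delta)\Big)e,\qquad
\xi_k=\iota\delta^8\Big(\frac{U_k(p_3)}{p_3}+O(\delta)\Big)z^{(0)},
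$$

with scalar error terms. Indeed, at times $3,\dots,D_0-1$ every other carrier is at most $-\delta^4\tilde a_{k-1}$ before clipping. This is negative of order $\iota\delta^5$, so those layers are closed and the rectifiers receive no input.

By Lemma 6(i) and (iv), time $D_0-1$ is a handover from side $0$ with content $z^{(0)}$. By Lemma 7, the later handovers have contents $z^{(1)},z^{(2)},\dots$.

Let $k^*$ be the first time at which a rectifier has positive $m$th coordinate. Lemmas 5 and 7 show that $k^*\ge J(\ell)$, and that $k^*$ is finite exactly when $J(\ell)$ is.

*Step 2: attaching the output block.* Let $\mathcal K$ be the cone of vectors whose seeds vanish, which are orthogonal to $u$, and whose coordinates other than $o_1,o_2$ are nonnegative. Projection onto $\mathcal K$ zeroes the seeds, removes the $u$-component, and clips all coordinates except $o_1,o_2$. Let $x^\circ_0=0$, $x^\circ_1=b-u$, and

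$$
x^\circ_{k+1}=\operatorname{proj}_{\mathcal K}(W\tilde x^\circ_k)\qquad(k\ge1).
$$

Through time $k^*$, the output block of $x_k^\circ$ is zero and its other coordinates agree with Step 1.

From time $3$ on, this sequence is FISTA for $\frac12x^\top Ax$ on $\mathcal K$, which has the minimizer $0$. By Lemma 1, $\|x^\circ_k\|=O(\iota)$ uniformly in $k$ and $\ell$. From here on, constants may depend on $\delta$, $M$ and the original $k_0$, but not on $\iota$.

*Step 3: the actual iterates.* Using the seeds of $x^\circ$, define $\alpha_{-1}=\alpha_0=0$ and

$$
\alpha_{k+1}=p_2\tilde\alpha_k+1-\delta e^\top(\tilde f^1_k+\tilde f^2_k).
$$

Suppose first that $\iota=0$. Applying (2) to $1-(1-p_2)\alpha_k$ bounds its absolute value by $p_2^{k/2}$. Hence $\alpha_k\ge1/(1+\sqrt{p_2})>1/2$ for $k\ge1$, and the same bound holds for $\tilde\alpha_k=(\alpha_{k+1}-1)/p_2$ when $k\ge2$. Also $\tilde\alpha_1\ge1$.

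The seed term acts only at $k=1,2$, so by (2) it changes the sequence by $O(\iota)$ uniformly. For small $\iota$, the sequence is therefore bounded and $\alpha_k,\tilde\alpha_k\ge1/3$ for all $k\ge1$.

We claim that $x_k=x_k^\circ+\alpha_ku$. This holds for $k=0,1$. If it holds up to $k\ge1$, the next iterate before clipping is $W\tilde x_k^\circ+\tilde\alpha_kWu+b$. We examine its parts in turn:

- The seed coordinates are $-5\delta\tilde\alpha_k+O(\iota)<0$, so they are set to zero.
- The $u$-component is $\alpha_{k+1}u$. Thus $o_1,o_2\ge1/3-O(\iota)$, and these two coordinates are not clipped.
- All other coordinates agree with those of $W\tilde x^\circ_k$.

This proves the claim, and with it (i) and (ii).

*Step 4: the limit.* At $x^*:=u/(1-p_2)$, the gradient $Ax^*-b$ is positive on the seeds and zero elsewhere. So $x^*$ is a minimizer. Since $\ker A=\mathbb Rv$ and $b\perp v$, the minimizers are as stated.

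We have $Wv=v$, and $o_1,o_2$ are never clipped. Therefore

$$
v^\top(x_{k+1}-x_k)=\beta_k\,v^\top(x_k-x_{k-1})+\Gamma_k,
$$

where $\Gamma_k\ge0$ is the total amount that clipping adds to the targets. Thus $v^\top x_k$ is nondecreasing and bounded. All cluster points are minimizers, so $x_k\to x^*+\varkappa v$. Moreover, $\varkappa>0$ exactly when some $\Gamma_k$ is positive.

If $k^*=\infty$, the targets always receive zero input, and $\varkappa=0$. Otherwise, at time $k^*+1$ each target has the value

$$
-5\delta(1+\beta_{k^*})\,e_m^\top(\pi_{k^*}+\pi'_{k^*})<0
$$

before clipping. Then $\Gamma_{k^*}>0$, which proves (iii). ∎

## 4 Embedding in the data model

Two obstacles remain. Points in a small ball share a large common component, which couples all their dual variables. Also, FISTA starts at $r_0=0$ with no momentum, whereas (4) starts from rest at a late iteration.

To remove the common component, we represent each variable by a group of points whose total dual weight stays constant. To obtain the late start, we make FISTA run into a vertex of the box, where clipping brings it exactly to rest.

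### 4.1 The data

Choose $M$ so large that $M\ge N/2$ and $N\ge\max\{100,4/\rho\}$. Put $n:=2(64N+1)$ and $\gamma:=64/n$. Choose a rational $\sigma>0$ such that

$$
\vartheta:=\frac{N+1/64}{\sigma^2}-N\in(1-\rho/4,\,1).
$$

Then $1-1/N<\sigma<1$ and $2\gamma\sigma^2(N+\vartheta)=1$.

Take $A$, $x^*$ and $\delta$ from Proposition 4, for an $\varepsilon$ specified below. With $Z:=(I,\,-e)\in\mathbb R^{(N-1)\times N}$ and a rational $\omega\in(0,\varepsilon)$, define

$$
B:=\frac\omega Nee^\top+Z^\top\Big(A-\frac\omega Nee^\top\Big)Z .
$$

The leading block of $B$ is $A$, and $Be=\omega e$. Since $e\perp v$, for small $\omega$ the matrix in parentheses is positive semidefinite with kernel $\mathbb Rv$. Then $B\succeq0$, $\ker B=\mathbb R(v,0)$ and $\|B\|\le(N+1)\varepsilon$.

There is a matrix $Y\in\mathbb Q^{N\times4N}$ with $2\gamma YY^\top=63B$. To obtain it, take a rational $LDL^\top$ factorization and write each diagonal entry as a sum of four rational squares. Let $y_i^\top$ be the rows of $Y$.

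Let $\tau\ge0$ and $q\in\mathbb Q^N$ satisfy $\tau\|q\|\le\sqrt N$. The first class consists of the following points in dimension $d=4N+1$:

- for each $i\in[N]$, a *group* of one *leader* $(\sigma,\,y_i)$ and 63 *followers* $(\sigma,\,-y_i/63)$;
- one *extra point* $(\vartheta\sigma,\ Y^\top(\tau q-e))$.

The second class consists of their negatives, which carry the same names. Let $\mathcal T$ be the set of leaders, in both classes, of the groups that correspond to targets.

We have $\|Y\|^2\le n(N+1)\varepsilon$. Fix $\varepsilon$ so small that this forces $2\sqrt N\|Y\|\le\min\{\rho/2,\,1-\sigma\}$, and so that $\|B\|\le1$. Then every $c_i$ is within $\rho$ of $e_1$ and has norm at most one. The matrix $H^\top H$ is block diagonal with blocks $2\sum_ic_ic_i^\top$ and $n$, so $\|H\|^2=n$.

By symmetry, each iterate takes the same values on both classes, and on all followers within a group. Denote these values, divided by $\gamma$, by $\psi^{\rm L},\psi^{\rm F}\in\mathbb R^N$ for leaders and followers and by $\psi^{\rm E}\in\mathbb R$ for the extra point. Put

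$$
\theta:=\frac{e^\top(\psi^{\rm L}+63\psi^{\rm F})+\vartheta\psi^{\rm E}}{N+\vartheta},\qquad
\Delta:=\psi^{\rm L}-\psi^{\rm F}+\psi^{\rm E}(\tau q-e).
$$

The normal vector of the classifier is $(\theta/\sigma,\ 2\gamma Y^\top\Delta)$, and its intercept is zero. The margins of the leaders, the followers and the extra point are, respectively,

$$
\theta e+63B\Delta,\qquad\theta e-B\Delta,\qquad\vartheta\theta+63(\tau q-e)^\top B\Delta. \tag{9}
$$

Since $\gamma L=64$, a gradient step adds $(1-\text{margin})/64$ to each normalized value.

### 4.2 Coming to rest at a vertex

Let $r^\square$ be the vertex with $\psi^{\rm L}=e$, $\psi^{\rm F}=0$ and $\psi^{\rm E}=1$.

**Lemma 8.** *Let $\tau=0$. There are arbitrarily small rational $\omega>0$ for which some $k_0$ has the following properties.*

*(i) $\beta_k\ge1-\delta$ for all $k\ge k_0$.*

*(ii) At each iteration $k<k_0-1$, all leaders have the same dual value, and it is less than $\gamma$.*

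*(iii) $r_{k_0-1}=r_{k_0}=r^\square$, and at both iterations every coordinate lies strictly outside $[0,\gamma]$ before clipping.*

**Proof.** Since $Be=\omega e$, all groups behave alike. We may treat $\psi^{\rm L}$, $\psi^{\rm F}$ and $\Delta$ as scalars, and the margins become

$$
\theta+63\omega\Delta,\qquad\theta-\omega\Delta,\qquad\vartheta\theta-63N\omega\Delta .
$$

Each iterate of this recursion is a locally Lipschitz function of $\omega\ge0$. Introduce $\chi:=1-\psi^{\rm L}+\psi^{\rm F}$ and $\phi:=\psi^{\rm L}+63\psi^{\rm F}-1$, so that

$$
\psi^{\rm L}=1-\frac{63\chi-\phi}{64},\qquad\psi^{\rm F}=\frac{\chi+\phi}{64}. \tag{10}
$$

*The early iterations.* At $\omega=0$, the recursion is FISTA for the data set with $Y=0$. Then $\psi^{\rm L}_k=\psi^{\rm F}_k$, so $\chi_k=1$. The only optimal point of this form is $(1/64,1/64,1)$, with margins $(1,1,\vartheta)$. By Lemma 1 the iterates converge to it, and

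$$
64N(\psi_k^{\rm L}-1/64)^2\le N/64+1.
$$

In particular $\psi_k^{\rm L}<1$. The value of $\psi^{\rm E}$ before clipping tends to $1+(1-\vartheta)/64>1$.

Put $\varepsilon_1:=(1-\vartheta)/100$. Choose $k_1$ such that $\beta_k\ge\max\{1-\delta,\,0.9\}$ for $k\ge k_1$, and such that at times $k_1-1$ and $k_1$ we have $|\phi|<\varepsilon_1/2$ and $\psi^{\rm E}>1$ before clipping. For all $\omega$ in a small interval $[0,\omega_0]$, these properties persist and $\psi^{\rm L}_k<1$ for $k\le k_1$. Also $\chi_{k_1-1}$ and $\chi_{k_1}$ are $1+O(\omega)$.

*The approach to the vertex.* While $\psi^{\rm E}$ stays at $1$ and the other variables are not clipped, the recursion is

$$
\phi_{k+1}=\frac{\vartheta}{N+\vartheta}\tilde\phi_k,\qquad\chi_{k+1}=(1-\omega)\tilde\chi_k. \tag{11}
$$

Consider the solution of (11) for all $k\ge k_1$. By (2) and $N\ge100$, after decreasing $\omega_0\le0.1$ we have

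$$
|\phi_k|\le\varepsilon_1\,10^{\,k_1-k},\qquad|\chi_k|\le1.01,\qquad\chi_{k_1-1},\chi_{k_1}\ge1/2.
$$

At the extrapolated points, the margin of the extra point is at most $\vartheta(1+3\varepsilon_1)+200N\omega$. This is less than one if $\omega_0$ is small.

If $\chi_{k-1}>0$ and $\chi_k+\chi_{k+1}\ge0$, then (11) gives

$$
\chi_k\ge\frac{(1-\omega)\beta_k}{1+(1-\omega)(1+\beta_k)}\,\chi_{k-1}\ge\frac{\chi_{k-1}}4. \tag{12}
$$

For $\omega=\omega_0$, the sequence $\chi_k$ cannot stay positive. Otherwise, with $p=1-\omega_0$, the positive ratios $Q_k=\chi_k/\chi_{k-1}$ would satisfy

$$
Q_{k+1}-Q_k=p(1+\beta_k)-\frac{p\beta_k}{Q_k}-Q_k\le p(1+\beta_k)-2\sqrt{p\beta_k}\ \longrightarrow\ 2(p-\sqrt p)<0,
$$

which is impossible. By (12), there is thus a $k_2>k_1$ such that $\min_{k_1<k\le k_2}(\chi_{k-1}+\chi_k)$ is negative at $\omega=\omega_0$. This minimum equals $2$ at $\omega=0$, so it vanishes at some $\omega\in(0,\omega_0)$.

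For that $\omega$, (12) gives $\chi_k\ge4^{k_1-k}/2$ for $k_1\le k<k_2$, and hence $\chi_{k_2}=-\chi_{k_2-1}$. Therefore

$$
\chi_k>|\phi_k|\quad(k_1\le k<k_2),\qquad\chi_{k_2}<-|\phi_{k_2}|.
$$

These strict inequalities also hold for a nearby rational $\omega$, which we now fix.

By (10), $\psi^{\rm L}_k$ and $\psi^{\rm F}_k$ lie in $(0,1)$ for $k_1\le k<k_2$. So (11) describes the actual iterates up to the clipping at time $k_2$. At that time $\psi^{\rm L}>1$, $\psi^{\rm F}<0$ and $\psi^{\rm E}>1$ before clipping, and the iterate becomes $r^\square$, where $\chi=\phi=0$.

The next values before clipping are

$$
\chi=-(1-\omega)\beta_{k_2}\chi_{k_2-1},\qquad\phi=-\frac{\vartheta}{N+\vartheta}\beta_{k_2}\phi_{k_2-1}.
$$

Again $\chi<-|\phi|$, and the bound on the margin of the extra point still applies. The lemma follows with $k_0:=k_2+1$. ∎

### 4.3 Proof of Theorem 2

Fix $\omega$ and $k_0$ from Lemma 8, and with them $B$ and $Y$. Let $b(\ell)$ and $x_k$ be given by Proposition 4 for this $k_0$. Choose an integer $\Lambda>3\sup_{k,\ell}\|x_k\|$. Since $(b,-\Lambda)\perp\ker B$, the equation

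$$
Bq=(b,-\Lambda)
$$

has a rational minimum-norm solution $q$, bounded uniformly in $\ell$. Finally, take a sufficiently small rational $\tau>0$, independent of $\ell$.

Only $q$ depends on $\ell$. All other choices are finitely many fixed rationals, so the data are computable from $\ell$.

*The iterates.* The first $k_0$ iterations depend continuously on $\tau q$. By the strict inequalities in Lemma 8(iii), we still have $r_{k_0-1}=r_{k_0}=r^\square$.

For $x\in\mathbb R^N$, let $r[x]$ be the dual vector with

$$
\psi^{\rm L}=e-\tfrac{63}{64}x,\qquad\psi^{\rm F}=\tfrac1{64}x,\qquad\psi^{\rm E}=1 .
$$

Then $r[0]=r^\square$. At $r[x]$ we have $\theta=1$ and $\Delta=\tau q-x$. If $x$ and $\tau$ are small, the margin of the extra point is below one. A leader exceeds its upper bound exactly when its followers fall below zero. So by (9), a projected gradient step maps $r[x]$ to

$$
r\big[(x-Bx+\tau Bq)_+\big].
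$$

For $x=\tau(\tilde x_k,0)$, the last coordinate before clipping is at most $\tau(\|\tilde x_k\|-\Lambda)<0$. The other coordinates follow (4), scaled by $\tau$. By induction,

$$
r_k=r[\tau(x_k,0)]\quad(k\ge k_0-1),\qquad r^\infty=r[\tau(x^*+\varkappa v,\,0)].
$$

*The solution set.* The same formula shows that $r[\tau(x^*+\varkappa'v,0)]$ is a fixed point of the projected gradient step for all small $\varkappa'\ge0$. These points are optimal, and for $\varkappa'>0$ they identify all of $\mathcal T$.

Now let $r\in\mathcal S$ be arbitrary. Both extra points have value $\gamma$, since their optimal margin is below one. Let $\psi_i^{\rm L}$ and $\psi_i^{\rm F}$ be the averages of $r/\gamma$ over the leaders and the followers of group $i$ in both classes, and put $\chi:=e-\psi^{\rm L}+\psi^{\rm F}$. The formula for the normal vector remains valid for these averages, and that vector is constant on $\mathcal S$. Hence

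$$
e^\top(\psi^{\rm L}+63\psi^{\rm F})=N,\qquad\chi\in\tau(x^*+\mathbb Rv,\,0). \tag{13}
$$

For a group outside the output block, $\chi_i=0$, so both of its leaders have value $\gamma$. At most $126N+4<0.99n$ points outside $\mathcal T$ can therefore be identified. This proves (a).

*Certification.* Let $i\in\mathcal T$, and let $i'$ be a leader of group $N$. Both leaders of that group have value $\gamma$ throughout $\mathcal S$. For $k<k_0-1$ and small $\tau$, Lemma 8(ii) and continuity give

$$
\gamma-r_{k,i}\le\sqrt2\,(\gamma-r_{k,i'})\le\operatorname{dist}(r_k,\mathcal S).
$$

For $k_0-1\le k\le k_0+J(\ell)$, Proposition 4(ii) gives $r_{k,i}=\gamma$. This proves (b).

*The limit.* By Proposition 4(iii), $r^\infty$ identifies no point of $\mathcal T$ if $J(\ell)=\infty$, and all of $\mathcal T$ otherwise. In the latter case, counting the followers, it identifies at least $126N+2M\ge127N\ge0.99n$ points.

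It remains to find the minimum-norm solution. By (13) and $e^\top v=0$, the sum $e^\top\psi^{\rm L}$ is constant on $\mathcal S$. So there is a constant $C$ such that every $r\in\mathcal S$ satisfies

$$
\frac{\|r\|^2}{2\gamma^2}\ \ge\ 1+\|\psi^{\rm L}\|^2+63\|\psi^{\rm F}\|^2
\ =\ C+\|e-\psi^{\rm L}\|^2+63\|\psi^{\rm F}\|^2\ \ge\ C+\tfrac{63}{64}\|\chi\|^2 ,
$$

with equality when $r=r[\chi]$. Since $v\perp x^*$, the minimum-norm element of $\mathcal S$ is $r[\tau(x^*,0)]$. It equals $r^\infty$ exactly when $\varkappa=0$. This completes (c) and (d). ∎

## 5 Conclusion

We asked whether the certification guarantee of Hough and Vavasis can be extended from the perturbed SVM dual to the original one. For FISTA it cannot, even with no noise and arbitrarily tight clusters. On our data sets, the perturbed method certifies every point within $200+12\log n$ iterations, while the time the unperturbed method needs to certify 99% of the points has no computable bound. The obstruction lies in how FISTA selects among solutions, since the set of points identified by some optimal solution can be computed by quadratic and linear programming.

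Two questions remain. Our instances rely on exact degeneracy, and it would be useful to know what bounds hold after a small random perturbation of the data. Our clock also relies on momentum close to one, and we do not know whether the theorem extends to restarted variants of FISTA.

## Appendix A. Additional proofs

**Proof of Lemma 5.** Describe a configuration by the vector $C$ of counters, the indicator vector $q$ of the current instruction, and a vector $w$ defined as follows. Let $c(i)$ be the counter named by instruction $i$. Put $w_i:=(q_i-C_{c(i)})_+$ if $i$ is a test, and $w_i:=0$ if it is an increment. Thus $w_i=1$ exactly when $i$ is the current instruction and finds its counter equal to zero.

Let $i^0$ be the successor of $i$ in that case, and let $i^+$ be its successor otherwise. The halting state has an entry in $q$ but no successor. The next configuration is

$$
q^+=\sum_i(q_i-w_i)e_{i^+}+\sum_{i\text{ test}}w_ie_{i^0},\qquad
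C^+=C+\sum_{i\text{ increment}}q_ie_{c(i)}-\sum_{i\text{ test}}(q_i-w_i)e_{c(i)}.
$$

Both expressions are linear in $z=(C,w,q)$ and are nonnegative on configurations. Each $w_i^+$ is the positive part of a linear function of $z$. Hence $z^+=(Tz)_+$ for an integer matrix $T$.

Order the coordinates so that the halting indicator comes last. By positive homogeneity, we may divide $T$ and the initial configuration by positive integers to obtain the norm bounds. ∎

**Proof of Lemma 6.** For $p=\cos^2\varphi$ with $0<\varphi<\pi/2$,

$$
U_k(p)=p^{(k-1)/2}\,\frac{\sin k\varphi}{\sin\varphi}.
$$

Choose $D\ge3$ with $\cos^2(\pi/D)>1-\varepsilon$, and let $\bar p_j:=\cos^2(\pi/D_j)$.

For $p_j$ near $\bar p_j$, we have $U_k(p_j)>0$ for $1\le k<D_j$. The ratio $\lambda_j:=U_{D_j}(p_j)/U_{D_j-1}(p_j)$ is continuous and changes sign at $\bar p_j$, so it takes every sufficiently small value. When it is small, $R_k(s,p_j)>0$ for $0<s\le3$ and $1\le k\le D_j$. By (5),

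$$
\Phi_j(s)=-\frac{R_{D_j+1}(s,p_j)}{p_jR_{D_j}(s,p_j)}
=\frac{(1-2\lambda_j)s-\lambda_j/p_j}{1+\lambda_js}
=s-\lambda_j\,\frac{s^2+2s+1/p_j}{1+\lambda_js}.
$$

For small $\lambda_j$, this function is increasing on $[0,3]$.

Put $C_j:=3+1/\bar p_j$, so that $C_0>C_1$. For small $\lambda>0$, choose $p_0,p_1$ near $\bar p_0,\bar p_1$ with $\lambda_0=-\lambda/C_0$ and $\lambda_1=\lambda/C_1$. Then, uniformly on $[0,2]$,

$$
\Phi_1(\Phi_0(s))=s+\lambda\Big(\frac1{C_1}-\frac1{C_0}\Big)(3-2s-s^2)+o(\lambda).
$$

The correction is positive at $s=0$ and negative at $s=2$. So for small $\lambda$, the increasing map $\Phi_1\circ\Phi_0$ sends $[0,2]$ into $(0,2)$. Also $\Phi_0(0)=-\lambda_0/p_0>0$, so $\Phi_0([0,2])\subset(0,3)$.

Let $I_0\subset(0,3)$ be a compact interval that contains $\Phi_0([0,2])$ in its interior and satisfies $\Phi_1(I_0)\subset(0,2)$. Let $I_1\subset(0,2)$ be a compact interval that contains $\Phi_1(I_0)$ in its interior. Then (i) holds. Its conditions are open in $(p_0,p_1)$, so these two numbers may be taken rational.

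At $p_2=\cos^2(\pi/D)$, we have $U_k>0$ for $1\le k<D$, $U_D=0$ and $U_{D+1}<0$. Every solution of (5) then satisfies $x_{k+D}=-p_2^{D/2}x_k$. This gives (ii) and (iii), and by compactness both persist for a nearby rational $p_2$.

Finally, $U_k(1)=k$, so (iv) holds for every rational $p_3<1$ close enough to one. ∎
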